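\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathbf T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\refl}{Ref}

\title{Universality of ADMM and Its Slowest Convergence\\ on a Fixed Finite-Dimensional Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
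\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) and its majorized variants are commonly analyzed by viewing one iteration as a nonexpansive mapping. We prove a converse. Every firmly nonexpansive mapping on $\R^d$ is the restriction, to an invariant subspace, of classical ADMM with a fixed penalty on an explicit convex program with $2d$ constraints. For $d\ge3$, the number $2d$ cannot be lowered. Halpern, inertial and restart schemes built on the classical ADMM mapping therefore have exactly the same fixed-point residual sequences as on general firmly nonexpansive mappings. We then ask how slow the unanchored iteration can be on a single problem. For majorized ADMM with an averaged iteration mapping and a preconditioner of rank at most $n$, let $\gamma_n$ be the infimum of the exponents $\gamma$ for which the Karush--Kuhn--Tucker residual can stay above a positive multiple of $k^{-\gamma}$ at every iteration. We show that
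$\gamma_n=\frac12+(1+o(1))\frac{\log n}{n}$,
and that the same law holds for general averaged mappings on $\R^n$. In particular, on one convex program with eight constraints, ADMM is polynomially slower than its Halpern acceleration at all large iterations.
\end{abstract}

\noindent\textbf{Keywords.} alternating direction method of multipliers, nonexpansive mapping, universality, Halpern iteration, Karush--Kuhn--Tucker residual, lower bound

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020).} 90C25, 65K05, 47H05, 47H09

\section{Introduction}

This paper asks how much of the behavior of the alternating direction method of multipliers (ADMM) is accounted for by fixed-point theory. The underlying problem is
\begin{equation}\label{model}
\min_{y\in\mathbb Y,\,z\in\mathbb Z}\ p(y)+f(y)+q(z)+g(z)\quad\mathrm{s.t.}\quad Ay+Bz=c\in\mathbb X,
\end{equation}
posed on finite-dimensional Euclidean spaces. Here $A$ and $B$ are linear, all four functions are closed, proper and convex, and $f$ and $g$ have Lipschitz gradients. We call $\dim\mathbb X$ the number of constraints.

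Classical ADMM is Douglas--Rachford splitting for the dual problem, so it iterates a firmly nonexpansive mapping \cite{EB}. The degenerate proximal point framework \cite{BCLN} extends this description to positive semidefinite proximal terms \cite{SYZZ}. Zhang, Liu and Zhang \cite{ZLZ} recently covered majorization and indefinite proximal terms as well. Together with Lieder's estimate for the Halpern iteration \cite{Lieder}, these results give an $\mathcal O(1/k)$ bound on the Karush--Kuhn--Tucker (KKT) residual.

Such arguments use nonexpansiveness and discard everything else about \eqref{model}. The discarded structure can matter. For example, the proximal point method has residual $\mathcal O(1/k)$ on a convex function, but only $\mathcal O(1/\sqrt k)$ on a monotone operator. Accordingly, the optimality claim in \cite{ZLZ} is explicitly limited to general nonexpansive mappings. It is known that Douglas--Rachford operators need not be proximal mappings \cite{BSW}, and certain fixed-point bounds are attained by specially designed linear programs \cite{Chen}. These facts leave open which nonexpansive dynamics ADMM can produce.

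A related question concerns the benefit of acceleration. Without anchoring, the KKT residual is $o(k^{-1/2})$ in the best-iterate sense \cite{Cui}. For each $\gamma>1/2$, Davis and Yin \cite{DY} gave a problem with residual $\Omega(k^{-\gamma})$, but it is infinite-dimensional. Chen et al.\ \cite{Chen} proved an $\Omega(K^{-1/2})$ bound in fixed dimension, but their problem changes with the horizon $K$. They point out that it says nothing about a single instance \cite[Remark~1]{Chen}, and the rate experiment of \cite{ZLZ} likewise needs a new problem for every data point. Neither construction shows that unanchored ADMM can remain slower than $1/k$ on one finite-dimensional problem.

Our results are as follows. First, ADMM with a fixed penalty is universal. Every firmly nonexpansive mapping on $\R^d$ is realized exactly by classical ADMM on a convex program with $2d$ constraints, and for $d\ge3$ this number is optimal (Theorems~\ref{thm:universal} and~\ref{thm:dimension}). Second, finite dimension by itself forces some acceleration. Every orbit of an averaged mapping on $\R^n$ with a fixed point has residual $o(k^{-\gamma})$ along a subsequence, for an explicit range of exponents $\gamma>1/2$ (Theorem~\ref{thm:obstruction}). Third, ADMM attains this limit asymptotically (Theorem~\ref{thm:slow}). The critical exponent for a single problem is thus
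\[
\gamma_n=\frac12+(1+o(1))\frac{\log n}{n},
\]
where $n$ bounds the rank of the preconditioner (Corollary~\ref{cor:exponent}). The slow problem is the same for every fixed penalty and every relaxation parameter in $(0,2)$.

Several ingredients are classical. The objective in Theorem~\ref{thm:universal} is, up to a linear change of variables, a Fitzpatrick function \cite{Fitz}; see also Krauss \cite{Krauss}. Proposition~\ref{prop:saddle} is Spingarn's partial inverse \cite{Spingarn} written for saddle functions. The symmetry relation in the proof of Theorem~\ref{thm:dimension} is the entropy condition for conservation laws \cite{Lax}. The approximate shift invariance of inner products along an orbit goes back to Baillon's ergodic theorem \cite{Baillon}, and slowly rotating planar blocks appear in \cite{DY,Chen}. To our knowledge, the realization theorem with its optimal dimension and both bounds on $\gamma_n$ are new.

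Section~\ref{sec:universal} proves universality. Section~\ref{sec:obstruction} derives the dimension-dependent bound, and Section~\ref{sec:slow} constructs the slow problem. Section~\ref{sec:conclusion} lists what remains open.

\medskip\noindent
\textbf{Notations.} We write $w=(y,z,x)\in\mathbb H:=\mathbb Y\times\mathbb Z\times\mathbb X$, where $x$ is the multiplier. The indicator function of a set $U$ is $\delta_U$, and $\refl_h:=2\prox_h-I$. A mapping is $\alpha$-averaged if it equals $(1-\alpha)I+\alpha N$ with $N$ nonexpansive. It is averaged if this holds for some $\alpha\in(0,1)$, and firmly nonexpansive if it holds for $\alpha=1/2$. Standard facts about such mappings can be found in \cite{BC}.

\section{An Operator-Theoretic Converse for ADMM}\label{sec:universal}

We begin by recalling the framework of \cite{ZLZ}. Put
\[
\mathcal F(w)=\begin{pmatrix}\nabla f(y)\\ \nabla g(z)\\0\end{pmatrix},\qquad
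\mathcal R(w)=\begin{pmatrix}\partial p(y)+A^*x\\ \partial q(z)+B^*x\\ c-Ay-Bz\end{pmatrix}+\mathcal F(w),
\]
and let $\Omega^*=\mathcal R^{-1}(0)$ be the set of KKT points. Let $\sigma>0$ be the penalty. Let $\mathcal P_f$ and $\mathcal P_g$ be self-adjoint operators, each the sum of a majorization operator and a possibly indefinite proximal operator. One majorized ADMM step $\T w=(y^+,z^+,x^+)$ is
\begin{align*}
z^+&=\arg\min_{z'}\Bigl\{q(z')+\langle\nabla g(z)+B^*x,z'\rangle+\tfrac\sigma2\|Ay+Bz'-c\|^2+\tfrac12\|z'-z\|_{\mathcal P_g}^2\Bigr\},\\
x^+&=x+\sigma(Ay+Bz^+-c),\\
y^+&=\arg\min_{y'}\Bigl\{p(y')+\langle\nabla f(y)+A^*x^+,y'\rangle+\tfrac\sigma2\|Ay'+Bz^+-c\|^2+\tfrac12\|y'-y\|_{\mathcal P_f}^2\Bigr\}.
\end{align*}
The preconditioner $\M$ is the self-adjoint operator defined by
\[
\|w\|_\M^2=\|y\|_{\mathcal P_f}^2+\|z\|_{\mathcal P_g}^2+\|\zeta(w)\|^2,\qquad \zeta(w):=\sigma^{1/2}Ay+\sigma^{-1/2}x.
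\]

\begin{assumption}\label{ass}
We have $\Omega^*\ne\emptyset$, $\mathcal P_f,\mathcal P_g\succeq0$, $\mathcal P_f+\sigma A^*A\succ0$ and $\mathcal P_g+\sigma B^*B\succ0$. For some $\beta\in(0,1]$, every difference $\Delta=\mathcal F(w)-\mathcal F(w')$ lies in $\operatorname{Im}\M$ and satisfies $2\beta\langle\Delta,w-w'\rangle\ge\|\Delta\|_{\M^\dagger}^2$.
\end{assumption}

\begin{proposition}[{\cite[Theorem 2.4, Proposition 4.1, Corollary 4.4]{ZLZ}}]\label{prop:known}
Let Assumption~\ref{ass} hold, and let $0<\rho\le2-\beta$. Then $\Fix\T=\Omega^*$, and $\widehat\T:=(1-\rho)I+\rho\T$ induces a $\frac{\rho}{2-\beta}$-averaged mapping on $(\mathbb H/\ker\M,\|\cdot\|_\M)$. For every $w$,
\begin{equation}\label{eq:kktupper}
\dist(0,\mathcal R(\T w))\le(1+2\beta)\|\M\|^{1/2}\|w-\T w\|_\M.
\end{equation}
The Halpern iteration $w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}\widehat\T w^k$ satisfies $\dist(0,\mathcal R(\T w^k))=\mathcal O(1/k)$.
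\end{proposition}

By \emph{classical ADMM} we mean the case $f=g=0$, $\mathcal P_f=\mathcal P_g=0$, with $A$ and $B$ injective. Every $\beta\in(0,1]$ is then admissible, $\|w\|_\M=\|\zeta(w)\|$, and $\T w$ depends only on $\zeta(w)$. The Douglas--Rachford form of the method \cite{EB} reads
\begin{equation}\label{eq:DR}
\zeta(\T w)=\tfrac12(I+G)\zeta(w),\qquad G=\refl_{d_1}\circ\refl_{d_2},
\end{equation}
for two closed proper convex functions $d_1,d_2$ on $\mathbb X$. We say that classical ADMM \emph{realizes} $N:\R^d\to\R^d$ if $G\circ\iota=\iota\circ N$ for an affine isometric embedding $\iota:\R^d\to\mathbb X$. In that case $\T$ acts on $\iota(\R^d)$ as $\frac12(I+N)$.

All our examples have the form
\begin{equation}\label{eq:consensus}
\min_{y,z\in\mathbb X}\ p(y)+\delta_U(z)\quad\mathrm{s.t.}\quad y-z=0,
\end{equation}
where $U$ is a subspace. With $s=y+x/\sigma=\sigma^{-1/2}\zeta(w)$, classical ADMM becomes
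\begin{equation}\label{eq:step}
z^+=\prox_{\delta_U}(s),\qquad y^+=\prox_{p/\sigma}(2z^+-s),\qquad s^+=s+y^+-z^+.
\end{equation}
The last component of $\mathcal R(\T w)$ is $z^+-y^+$, so
\begin{equation}\label{eq:kktlower}
\dist(0,\mathcal R(\T w))\ge\|y^+-z^+\|=\|s^+-s\|.
\end{equation}
For $\sigma=1$ we have $G=\refl_p\circ\refl_{\delta_U}$. Replacing $p$ by $\sigma p$ reproduces the same iteration in $s$ at any other penalty.

The first theorem shows that a fixed subspace and a single convex function suffice to produce an arbitrary nonexpansive mapping.

\begin{theorem}\label{thm:universal}
Let $N:\R^d\to\R^d$ be nonexpansive. In \eqref{eq:consensus}, take $\mathbb X=\R^d\times\R^d$, $U=\{(a,a):a\in\R^d\}$ and
\begin{equation}\label{eq:pN}
p(y_1,y_2)=\sup_{a\in\R^d}\Bigl\{\tfrac12\langle a,y_2\rangle-\tfrac12\langle Na,y_1\rangle-\tfrac18\bigl(\|a\|^2-\|Na\|^2\bigr)\Bigr\}.
\end{equation}
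Then $p$ is closed, proper and convex, and classical ADMM with $\sigma=1$ satisfies $G(a,0)=(Na,0)$ for all $a$. Moreover, if $\zeta(w)=(a,0)$, then
\[
\dist_\M(w,\Omega^*)=\dist(a,\Fix N),\qquad
\tfrac12\|a-Na\|\le\dist(0,\mathcal R(\T w))\le\tfrac1{\sqrt2}\|a-Na\|.
\]
In particular, a KKT point exists if and only if $N$ has a fixed point.
\end{theorem}

\begin{proof}
Set $y_a=\frac12(Na,a)$ and $v_a=\frac12(-Na,a)$. The affine function inside the supremum is $\ell_a(y)=\langle v_a,y\rangle-\frac12\langle v_a,y_a\rangle$. Since $\langle v_a,y_b\rangle=\frac14(\langle a,b\rangle-\langle Na,Nb\rangle)$ is symmetric in $a$ and $b$,
\[
\ell_a(y_a)-\ell_b(y_a)=\tfrac12\langle v_a-v_b,y_a-y_b\rangle=\tfrac18\bigl(\|a-b\|^2-\|Na-Nb\|^2\bigr)\ge0.
\]
Thus $p(y_a)=\ell_a(y_a)$, the function $p$ is proper, and $v_a\in\partial p(y_a)$. From $y_a+v_a=(0,a)$ we get $\prox_p(0,a)=y_a$, that is, $\refl_p(0,a)=(Na,0)$. As $\refl_{\delta_U}$ exchanges the two components, $G(a,0)=(Na,0)$.

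The fixed points of $\T$ are the KKT points, and $\T w$ depends only on $\zeta(w)$. Hence $\zeta(\Omega^*)=\Fix G$. Suppose that $(a^*,b^*)\in\Fix G$. Nonexpansiveness gives
\[
\|(Na^*,0)-(a^*,b^*)\|\le\|(a^*,0)-(a^*,b^*)\|,
\]
so $Na^*=a^*$. Therefore the distance from $(a,0)$ to $\Fix G$ equals $\dist(a,\Fix N)$.

Finally, let $e=s-s^+=\frac12(a-Na,0)$. The optimality conditions of the two subproblems give $(e,0,e)\in\mathcal R(\T w)$. This and \eqref{eq:kktlower} prove the residual bounds.
\end{proof}

If the supremum in \eqref{eq:pN} is restricted to a finite set, the same proof gives a polyhedral $p$ with $G(a,0)=(Na,0)$ on that set. Finite trajectories can thus be reproduced with polyhedral data.

The construction doubles the dimension. We next show that this cannot be avoided, whatever the choice of $p,q,A,B,c$ and $\sigma$.

\begin{theorem}\label{thm:dimension}
For each $d\ge3$, there is a contraction $N:\R^d\to\R^d$ that classical ADMM cannot realize on any problem with fewer than $2d$ constraints.
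\end{theorem}

\begin{proof}
Partition $\R$ into measurable sets $E_0,\dots,E_d$, each of which meets every interval in positive measure. Let $\nu:\R\to\R^d$ be Lipschitz, with $\nu'=0$ a.e.\ on $E_0$ and $\nu'=e_l/4$ a.e.\ on $E_l$ for $l\ge1$. Define
\[
N(a)=\tfrac12(a_2,\dots,a_d,a_1)+\nu(a_1).
\]
Then $\frac14\|a-b\|\le\|Na-Nb\|\le\frac34\|a-b\|$.

Suppose that $G\circ\iota=\iota\circ N$ with $\iota(a)=\zeta_0+Va$ and $V^*V=I$. Reflected proximal mappings are nonexpansive gradients, so \eqref{eq:DR} gives $G=\nabla h_1\circ\nabla h_2$. Put $u=\nabla h_2\circ\iota$ and $\psi=V^*u$. The Lipschitz mapping $\psi$ is the gradient of $h_2\circ\iota$, so $H:=D\psi$ is symmetric a.e. From $\nabla h_1(u)=\zeta_0+VN$ we obtain
\[
d\bigl(h_1\circ u-\langle\zeta_0,u\rangle\bigr)=\sum_lN_l\,d\psi_l.
\]
Taking the exterior derivative in the sense of distributions gives $\sum_l dN_l\wedge d\psi_l=0$. Equivalently, $H\,DN$ is symmetric a.e. Comparing its entries $(j,1)$ and $(1,j)$ yields
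\begin{equation}\label{eq:entropy}
\tfrac12H_{jd}+\sum_{l=1}^dH_{jl}\,\nu_l'(a_1)=\tfrac12H_{1,j-1},\qquad j=2,\dots,d.
\end{equation}

We claim that $H=0$ a.e. For $\chi\in C_c^\infty(\R^{d-1})$, let $\bar H_{jl}(t)=\int H_{jl}(t,a')\chi(a')\,da'$. If $(j,l)\ne(1,1)$, then by symmetry $H_{jl}$ is a derivative of a component of $\psi$ in one of the variables $a_2,\dots,a_d$. Integration by parts shows that $\bar H_{jl}$ has a continuous representative.

Fix $j\ge3$, so that $H_{11}$ does not occur in \eqref{eq:entropy}, and integrate \eqref{eq:entropy} against $\chi$. We find $\bar H_{jd}=\bar H_{1,j-1}$ a.e.\ on $E_0$, and hence everywhere by continuity. It follows that $\bar H_{jl}=0$ a.e.\ on $E_l$, and hence everywhere. Since $\chi$ is arbitrary, rows $3,\dots,d$ of $H$ vanish. Now \eqref{eq:entropy} with $j=3$ gives $H_{12}=0$. The entries $(2,3)$ and $(3,2)$ of $H\,DN$ are $\frac12H_{22}$ and $0$, so $H_{22}=0$. Then \eqref{eq:entropy} with $j=2$ gives $H_{11}=0$, which proves the claim.

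Consequently, $Du$ takes values in $\ker V^*$ a.e. On the other hand,
\[
\|u(a)-u(b)\|\ge\|Na-Nb\|\ge\tfrac14\|a-b\|,
\]
so $Du$ is injective wherever it exists. Thus $\dim\mathbb X-d\ge d$.
\end{proof}

Theorem~\ref{thm:universal} transfers entire trajectories, so it applies to many algorithms at once. Call an iteration an \emph{extrapolation scheme} if each new point is an affine combination of the earlier points and their images. The coefficients may depend arbitrarily on the mutual distances of those points and images. For $\T$, distances are measured in $\|\cdot\|_\M$. This class contains relaxed, inertial and Halpern iterations, as well as restarts triggered by the fixed-point residual.

\begin{corollary}\label{cor:transfer}
\emph{(i)} Fix an extrapolation scheme. The data
\[
\dist_\M(w^0,\Omega^*),\qquad\bigl(\|w^k-\T w^k\|_\M\bigr)_{k\ge0}
\]
that it generates with classical ADMM on convex programs are exactly the data $\dist(s^0,\Fix F)$, $(\|s^k-Fs^k\|)_{k\ge0}$ that it generates with firmly nonexpansive mappings $F$ on Euclidean spaces.

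\emph{(ii)} Under the hypotheses of Proposition~\ref{prop:known}, the relaxed majorized ADMM mapping on $\mathbb H/\ker\M$ is isometric to a restriction of classical ADMM with relaxation parameter $2\rho/(2-\beta)$, on a convex program with $2\rank\M$ constraints.
\end{corollary}

\begin{proof}
For (i), classical ADMM is firmly nonexpansive by \eqref{eq:DR}. Conversely, apply Theorem~\ref{thm:universal} to $N=2F-I$. The subspace $\R^d\times\{0\}$ is invariant under $G$ and closed under affine combinations, so by induction the two runs use the same coefficients and $\zeta(w^k)=(s^k,0)$. For (ii), write the induced mapping as $(1-\alpha)I+\alpha N$ with $\alpha=\rho/(2-\beta)$, and apply Theorem~\ref{thm:universal} to $N$.
\end{proof}

Resolvents of saddle operators can be realized without doubling the dimension. We record this for use in Section~\ref{sec:slow}. For a finite convex--concave function $L$ on $\R^{d_1}\times\R^{d_2}$, let $\mathcal A_L=\partial_aL\times\partial_b(-L)$. This operator is maximally monotone \cite{Rock}.

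\begin{proposition}\label{prop:saddle}
In \eqref{eq:consensus}, take $U=\R^{d_1}\times\{0\}$ and $p(y_1,y_2)=\sup_t\{L(y_1,t)-\langle t,y_2\rangle\}$. Then $p$ is closed, proper and convex, and \eqref{eq:step} is
\[
s^+=(I+\mathcal A_{L_\sigma})^{-1}s,\qquad L_\sigma(a,b):=L(a,\sigma b)/\sigma.
\]
\end{proposition}

\begin{proof}
Replacing $p$ by $p/\sigma$ amounts to replacing $L$ by $L_\sigma$, so let $\sigma=1$. Put $s=(a,b)$, $(a',b')=(I+\mathcal A_L)^{-1}s$ and $\bar y=(a',b'-b)$. Since $b-b'\in\partial_b(-L)(a',b')$, the supremum defining $p(\bar y)$ is attained at $t=b'$. Since $a-a'\in\partial_aL(a',b')$, it follows that $(a-a',-b')\in\partial p(\bar y)$. Hence $p$ is proper and $\prox_p(a,-b)=\bar y$. In \eqref{eq:step} we therefore have $z^+=(a,0)$, $y^+=\bar y$ and $s^+=(a',b')$.
\end{proof}

\section{Convergence Analysis of the Unanchored Iteration in Finite Dimensions}\label{sec:obstruction}

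In view of Section~\ref{sec:universal}, the behavior of ADMM on a single problem should be studied at the level of averaged mappings. For $m\ge1$, let $\underline\gamma_m$ be the unique root in $(1/2,3/4)$ of
\begin{equation}\label{eq:root}
(2\gamma)^m(2\gamma-1)=3-4\gamma.
\end{equation}

\begin{theorem}\label{thm:obstruction}
Let $F$ be an averaged mapping on $\R^n$ with a fixed point, where $n\le2m+1$. Every orbit $s_{k+1}=Fs_k$ satisfies
\[
\liminf_{k\to\infty}k^\gamma\|s_{k+1}-s_k\|=0\qquad\text{for all }\gamma<\underline\gamma_m.
\]
\end{theorem}

The proof shows that a slow orbit turns in some plane at every time scale, and that the planes of suitably separated time scales are almost orthogonal.

It suffices to treat $1/2<\gamma<\underline\gamma_m$. The orbit is bounded, so after rescaling its diameter is at most one. Write
\[
v_k=s_k-s_{k+1},\qquad r_k=\|v_k\|,\qquad\Gamma(i,j)=\|s_i-s_j\|^2\in[0,1].
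\]
If $F$ is $\alpha$-averaged, then
\begin{equation}\label{eq:basic}
\Gamma(i+1,j+1)\le\Gamma(i,j),\qquad\|v_{k+1}-v_k\|^2\le\frac\alpha{1-\alpha}(r_k^2-r_{k+1}^2).
\end{equation}
In particular, $r_k$ is nonincreasing. For the rest of this section we suppose, for contradiction, that
\begin{equation}\label{eq:contra}
r_k\ge\kappa k^{-\gamma}\quad\text{for all }k\ge1\text{ and some }\kappa>0.
\end{equation}
Fix $\varepsilon\in(0,1/25]$ and put $\eta=1-2^{-\varepsilon}\le1/32$. Below, constants $C$ do not depend on $K$, and $o(\cdot)$ refers to $K\to\infty$.

\begin{lemma}\label{lem:one}
For every large integer $K$, put $\ell=\lfloor K^{1-\varepsilon}\rfloor$. There are integers $i_0\in[K,2K]$ and $\tau\ge1$ with the following properties, where $u_i=s_i-s_{i+\tau}$, $a=\|u_{i_0}\|$ and $r=r_{i_0}$.

\emph{(i)} We have $\tau/a\le CK^{\gamma+\varepsilon}$, $\ r/a\le CK^{-(1-\varepsilon)/2}$ and $1/a\le CK^{\gamma-1/2+\varepsilon}$.

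\emph{(ii)} For $i_0\le i<i_0+\ell$, the Gram matrix of $u_i/a$ and $u_{i+\tau}/a$ has both eigenvalues at least $\eta$.
\end{lemma}

\begin{proof}
We first choose a window in which the orbit is almost stationary. The sum of $\log(\Gamma(i,i+t)+K^{-4})$ over all powers of two $t\le K$ is nonincreasing in $i$, term by term. Its total decrease is $\mathcal O(\log^2K)$. The interval $[K,2K]$ contains at least $K^\varepsilon/4$ nonoverlapping intervals of length $2\ell$, so the decrease is $o(1)$ on one of them, say $[i_0,i_0+2\ell]$. Put $D(t)=\Gamma(i_0,i_0+t)$. Uniformly for powers of two $t\le K$ with $D(t)\ge K^{-2}$,
\begin{equation}\label{eq:stationary}
\Gamma(i,i+t)=(1-o(1))D(t),\qquad i_0\le i\le i_0+2\ell.
\end{equation}
By \eqref{eq:contra}, this applies to $t=1$, where $D(1)=r^2\ge\kappa^2(2K)^{-2\gamma}$.

Next we show that the orbit is almost straight over about $\sqrt\ell$ steps. Let $\tau_0$ be a power of two in $[\sqrt\ell/2,\sqrt\ell]$. The interval $[i_0,i_0+\ell]$ contains $\tau_0$ nonoverlapping blocks of length $\tau_0$. By \eqref{eq:stationary}, one block $[i,i+\tau_0]$ satisfies $r_i^2-r_{i+\tau_0}^2=o(r^2/\tau_0)$. The Cauchy--Schwarz inequality and \eqref{eq:basic} give $\|v_{i+t}-v_i\|=o(r)$ for $t\le\tau_0$. Hence
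\[
D(\tau_0)\ge\Gamma(i,i+\tau_0)\ge(1-o(1))\tau_0^2r^2.
\]
Since $D(t)\le t^2r^2$ for all $t$, we also get $D(\tau_0)\ge4(1-\eta)D(\tau_0/2)$ for large $K$.

Let $\tau$ be the least power of two with $\tau\ge\tau_0$ and $D(2\tau)<4(1-\eta)D(\tau)$. As $4(1-\eta)=2^{2-\varepsilon}$, every power of two $t\ge\tau_0$ up to this stopping point satisfies
\[
1\ge D(t)\ge(t/\tau_0)^{2-\varepsilon}D(\tau_0)\ge\tfrac12t^{2-\varepsilon}r^2.
\]
Thus $\tau$ exists and $\tau\le CK^{2\gamma/(2-\varepsilon)}\le\ell$ for large $K$. The same chain gives $a^2\ge\frac12\tau^2K^{-\varepsilon}r^2$ and $a^2\ge\frac12\tau_0^2r^2$. Together with \eqref{eq:contra}, these inequalities prove (i).

For (ii), equation \eqref{eq:stationary} shows that $u_i$, $u_{i+\tau/2}$ and $u_{i+\tau}$ have norm $(1-o(1))a$. Also
\[
\|u_i+u_{i+\tau}\|^2\le D(2\tau)<4(1-\eta)a^2,
\]
so $\langle u_i,u_{i+\tau}\rangle\le(1-2\eta+o(1))a^2$.

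It remains to exclude nearly opposite vectors. Let $h_t=s_{i+(t-1)\tau/2}-s_{i+t\tau/2}$ for $t=1,\dots,4$. By the choice of $\tau$, we have $\|h_t\|^2\le D(\tau/2)\le a^2/(4(1-\eta))$. The sums $h_t+h_{t+1}$ are the three vectors whose norms were just estimated. The parallelogram law therefore gives
\[
\|h_t-h_{t+1}\|^2\le\frac{a^2}{1-\eta}-(1-o(1))a^2\le2\eta a^2.
\]
Hence $\|u_i-u_{i+\tau}\|=\|h_1+h_2-h_3-h_4\|\le4\sqrt{2\eta}\,a\le a$, and $\langle u_i,u_{i+\tau}\rangle\ge0$ for large $K$. This proves (ii).
\end{proof}

We now compare two time scales $K\le K'$. Primed symbols refer to Lemma~\ref{lem:one} at scale $K'$. The indices $i$ and $j$ are independent and uniformly distributed on the integers in $[i_0,i_0+\ell)$ and $[i_0',i_0'+\ell')$, respectively.

\begin{lemma}\label{lem:two}
For all $e,e'\in\{0,1\}$ and all integers $T\ge1$,
\begin{equation}\label{eq:two}
\frac{\mathbb E\,|\langle u_{i+e\tau},u'_{j+e'\tau'}\rangle|}{aa'}\le\frac{\tau}{aT}+\frac{2Tr'}{a'}+\frac{4T}{\ell aa'}.
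\end{equation}
\end{lemma}

\begin{proof}
Fix integers $b,b',t\ge0$. By \eqref{eq:basic}, the quantity
\[
\Gamma(i+b,j+b')-\Gamma(i+b+t,j+b'+t)
\]
is nonnegative. Its expectation is at most $2t/\ell$, because $0\le\Gamma\le1$ and the laws of $(i,j)$ and $(i+t,j+t)$ differ by at most $2t/\ell$ in total variation.

Put $\hat\imath=i+e\tau$ and $\hat\jmath=j+e'\tau'$. The polarization identity
\[
2\langle u_{\hat\imath},u'_{\hat\jmath}\rangle=\Gamma(\hat\imath,\hat\jmath+\tau')+\Gamma(\hat\imath+\tau,\hat\jmath)-\Gamma(\hat\imath,\hat\jmath)-\Gamma(\hat\imath+\tau,\hat\jmath+\tau')
\]
then gives
\[
\mathbb E\,\bigl|\langle u_{\hat\imath},u'_{\hat\jmath}\rangle-\langle u_{\hat\imath+t},u'_{\hat\jmath+t}\rangle\bigr|\le4t/\ell.
\]
We average over $0\le t<T$. By \eqref{eq:basic}, we have $\|u_{\hat\imath+t}\|\le a$, $\|u'_{\hat\jmath}\|\le a'$ and $\|u'_{\hat\jmath+t}-u'_{\hat\jmath}\|\le2tr'$. Moreover,
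\[
\Bigl\|\sum_{t=0}^{T-1}u_{\hat\imath+t}\Bigr\|=\Bigl\|\sum_{t=0}^{\tau-1}(s_{\hat\imath+t}-s_{\hat\imath+T+t})\Bigr\|\le\tau.
\]
Thus the average of $\langle u_{\hat\imath+t},u'_{\hat\jmath+t}\rangle$ has absolute value at most $\tau a'/T+2Tar'$, and \eqref{eq:two} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Since $\gamma<\underline\gamma_m$, there is $\lambda>2\gamma$ with $\lambda^m<(3-4\gamma)/(2\gamma-1)$. Apply Lemma~\ref{lem:one} at the $m+1$ scales $\lceil Q^{\lambda^t}\rceil$, $t=0,\dots,m$, and let $Q\to\infty$. Any two of these scales satisfy $K'\asymp K^\mu$ with $\lambda\le\mu\le\lambda^m$. For $T=\lceil K^{\gamma+2\varepsilon}\rceil$, Lemma~\ref{lem:one}(i) bounds the right side of \eqref{eq:two} by
\[
C\Bigl(K^{-\varepsilon}+K^{\gamma+2\varepsilon-\mu(1-\varepsilon)/2}+K^{2\gamma-3/2+4\varepsilon+\mu(\gamma-1/2+\varepsilon)}\Bigr).
\]
By the choice of $\lambda$, all three exponents are negative if $\varepsilon$ is small enough.

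Choose one index at random in each window, and sum \eqref{eq:two} over the finitely many pairs. For some choice of indices, all normalized inner products between different scales are $o(1)$. The Gram matrix of the resulting $2(m+1)$ normalized vectors is then within $o(1)$ of a block diagonal matrix whose eigenvalues are at least $\eta$. These vectors are linearly independent for large $Q$, which contradicts $n\le2m+1$. Hence \eqref{eq:contra} is false. As $r_k$ is nonincreasing, $\liminf k^\gamma r_k=0$.
\end{proof}

\section{Slow Convergence of ADMM on a Single Problem}\label{sec:slow}

A planar rotation with frequency $\theta$ and radius $R$ keeps a residual of order $\theta R$ for about $\theta^{-2}$ iterations. Our construction reuses the same plane infinitely often, by switching the frequency off inside a square of size $\theta R$. Several such planes then cover different ranges of iterations.

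For $R>0$, let $\pi_R$ be the projection onto $[-R,R]$, and define
\[
E_R(a,b)=-\pi_R(a)\pi_R(b)+R(|a|-R)_+-R(|b|-R)_+.
\]
As a function of $a$, its successive slopes are $-R,\,-\pi_R(b),\,R$. As a function of $b$, they are $R,\,-\pi_R(a),\,-R$. Hence $E_R$ is convex--concave and $R$-Lipschitz in each variable. In addition, $ab+E_R(a,b)=0$ on $[-R,R]^2$. Given positive sequences with
\begin{equation}\label{eq:seq}
\theta_1\le\tfrac12,\qquad\theta_{j+1}\le\tfrac12\theta_j,\qquad R_{j+1}=\theta_jR_j,
\end{equation}
we obtain the finite convex--concave function
\begin{equation}\label{eq:L}
L(a,b)=\sum_{j\ge1}\theta_j\bigl(ab+E_{R_{j+1}}(a,b)\bigr).
\end{equation}

\begin{lemma}\label{lem:plane}
Let $\sigma>0$, $\rho\in(0,2)$ and $\mathcal A=\mathcal A_{L_\sigma}$. The only zero of $\mathcal A$ is the origin. Consider the iteration
\[
u_k=(I+\mathcal A)^{-1}s_k,\qquad v_k=s_k-u_k,\qquad s_{k+1}=s_k-\rho v_k.
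\]
There are $c_1,c_2>0$ and a neighborhood of the origin such that, for every nonzero $s_0$ in it and all sufficiently large $j$,
\[
\|v_k\|\ge c_2\theta_jR_j\qquad\text{whenever }k\le c_1\theta_j^{-2}.
\]
\end{lemma}

\begin{proof}
Constants may depend on $\sigma$. Put $\Theta_j=\sum_{i\ge j}\theta_i\in[\theta_j,2\theta_j]$, $J(a,b)=(b,-a)$ and $c_0=\frac12\min\{1,1/\sigma\}$. On $(-R_j,R_j)^2$, the terms of \eqref{eq:L} with index below $j$ vanish. There $L(a,b)-\Theta_jab$ is Lipschitz in each variable with constant $2\theta_jR_{j+1}=2\theta_j^2R_j$. Therefore
\begin{equation}\label{eq:local}
\|v-\Theta_jJu\|\le C\theta_j^2R_j\qquad\text{if }v\in\mathcal A(u)\text{ and }\|u\|\le c_0R_j.
\end{equation}
Letting $j\to\infty$ gives $\mathcal A(0)=\{0\}$. For large $j$, \eqref{eq:local} excludes zeros of norm $c_0R_j$. The zero set is convex, so it equals $\{0\}$. Since the iteration mapping is averaged, $s_k\to0$, the norms $\|s_k\|$ and $\|v_k\|$ are nonincreasing, and $\|u_k\|\le\|s_k\|$.

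If $c_0R_{j+1}<\|u\|\le c_0R_j$, then \eqref{eq:local} gives $\|v\|\le C\theta_j\|u\|$. Hence $\|v\|\le\|u\|/4$ on a small ball around the origin. For nonzero $s_0$ in this ball, we have $\|v_k\|\le\|s_k\|/4$ and $\|s_{k+1}\|\ge\|s_k\|/2$ for all $k$.

Take $j$ with $c_0R_j<\|s_0\|$, and let $k_j$ be the first index with $\|s_{k_j}\|\le c_0R_j$. Then $\|s_{k_j}\|\ge c_0R_j/2$. For $k\ge k_j$, estimate \eqref{eq:local} and the identity $\langle Ju,u\rangle=0$ yield
\[
\|s_k\|^2-\|s_{k+1}\|^2=2\rho\langle v_k,u_k\rangle+\rho(2-\rho)\|v_k\|^2\le C\theta_j^2R_j^2.
\]
For a suitable $c_1>0$, the index $k=k_j+\lfloor c_1\theta_j^{-2}\rfloor$ therefore satisfies $\|s_k\|\ge c_0R_j/4$, and so $\|u_k\|\ge c_0R_j/8$. By \eqref{eq:local},
\[
\|v_k\|\ge\tfrac18c_0\theta_jR_j-C\theta_j^2R_j\ge\tfrac1{16}c_0\theta_jR_j
\]
for large $j$. The same bound holds at all earlier indices because $\|v_k\|$ is nonincreasing.
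\end{proof}

We can now assemble the problem. Define
\[
\overline\gamma_m=\frac{(m+1)^{1+1/m}}{2m}.
\]

\begin{theorem}\label{thm:slow}
\emph{(i)} For each $m\ge1$, there is a problem \eqref{eq:consensus} with $2m$ constraints and unique KKT point $0$ that has the following property. For every $\sigma>0$, every $\rho\in(0,2)$ and almost every $w^0$ in a neighborhood of $0$ depending on $\sigma$, classical ADMM $w^{k+1}=\widehat\T w^k$ satisfies
\[
\dist(0,\mathcal R(\T w^k))\ge\kappa(k+1)^{-\overline\gamma_m}\qquad\text{for all }k\ge0,
\]
with some $\kappa>0$.

\emph{(ii)} For each positive sequence $\epsilon_k\to0$, there is a problem \eqref{eq:consensus} with two constraints and unique KKT point $0$ such that, for $\sigma$, $\rho$ and $w^0$ as in \emph{(i)},
\[
\limsup_{k\to\infty}\frac{\sqrt k\,\dist(0,\mathcal R(\T w^k))}{\epsilon_k}=\infty.
\]
\end{theorem}

\begin{proof}
For (i), let $\lambda=(m+1)^{1/m}$ and $t_i=\exp(-\lambda^i)$ for $i\ge1$. In block $l\in\{1,\dots,m\}$, use
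\[
\theta_j=t_{l+m(j-1)},\qquad R_j=\theta_j^{1/m}.
\]
Then $\theta_{j+1}=\theta_j^{m+1}$, so \eqref{eq:seq} holds. Proposition~\ref{prop:saddle} turns each block into a planar problem \eqref{eq:consensus}, and we take the product of these $m$ problems. ADMM acts on each block as the iteration of Lemma~\ref{lem:plane}. For almost every $w^0$, every planar component of $y^0+x^0/\sigma$ is nonzero.

Every $t_i$ is a frequency of some block. Lemma~\ref{lem:plane} and \eqref{eq:kktlower} thus give, for all large $i$,
\[
\dist(0,\mathcal R(\T w^k))\ge c_2t_i^{1+1/m}\qquad\text{whenever }k\le c_1t_i^{-2}.
\]
For large $k$, choose the least $i$ with $k\le c_1t_i^{-2}$. Then $t_i=t_{i-1}^\lambda>(c_1/k)^{\lambda/2}$, and the claim follows from $\lambda(1+1/m)/2=\overline\gamma_m$. The finitely many remaining residuals are positive by the same display, so they are covered by decreasing $\kappa$.

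For (ii), put $R_1=1$. Once $R_j$ is known, choose $\theta_j$ satisfying \eqref{eq:seq} and so small that $\epsilon_k\le R_j/j$ for all $k\ge1/\theta_j$. At $k=\lfloor c_1\theta_j^{-2}\rfloor$ and for large $j$, Lemma~\ref{lem:plane} gives
\[
\sqrt k\,\dist(0,\mathcal R(\T w^k))\ge\tfrac12\sqrt{c_1}\,c_2R_j\ge\tfrac12\sqrt{c_1}\,c_2\,j\,\epsilon_k.\qedhere
\]
\end{proof}

The two bounds can now be combined. Let $\gamma_n$ be the infimum of all $\gamma$ for which
\[
\liminf_{k\to\infty}k^\gamma\dist(0,\mathcal R(\T w^k))>0
\]
on some unanchored run $w^{k+1}=\widehat\T w^k$ of majorized ADMM with Assumption~\ref{ass}, $0<\rho<2-\beta$ and $\rank\M\le n$. For classical ADMM, $\rank\M$ is the number of constraints.

\begin{corollary}\label{cor:exponent}
For $n\ge2$ and $m=\lfloor n/2\rfloor$, we have $\underline\gamma_m\le\gamma_n\le\overline\gamma_m$. Consequently,
\[
\gamma_n=\frac12+(1+o(1))\frac{\log n}{n}\qquad(n\to\infty).
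\]
The same bounds hold for the exponent defined by the fixed-point residuals of arbitrary averaged mappings on $\R^n$ with a fixed point.
\end{corollary}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:known}, Theorem~\ref{thm:obstruction} and \eqref{eq:kktupper}. The upper bound is Theorem~\ref{thm:slow}(i), whose proof bounds the fixed-point residual from below as well. This also gives the last assertion.

With $\xi=2\gamma-1$, equation \eqref{eq:root} reads $\xi(1+\xi)^m=1-2\xi$. At $\xi=C(\log m)/m$, the left side tends to $0$ for $C<1$ and to $\infty$ for $C>1$. Thus $2\underline\gamma_m-1\sim(\log m)/m$. Finally, $2\overline\gamma_m=(1+1/m)\exp(\log(m+1)/m)$, so $2\overline\gamma_m-1\sim(\log m)/m$.
\end{proof}

\begin{remark}
Since $\overline\gamma_4=5^{5/4}/8<0.935$, eight constraints suffice for a polynomial separation. On that problem, and for starting points as in Theorem~\ref{thm:slow}, the ADMM residual exceeds a positive multiple of $k^{-0.935}$ at every iteration. The Halpern residual is $\mathcal O(1/k)$ by Proposition~\ref{prop:known}. Theorem~\ref{thm:slow}(ii) shows that the bound $o(k^{-1/2})$ cannot be improved along the whole sequence, even with two constraints. Yet by Corollary~\ref{cor:exponent}, no finite-dimensional problem keeps the residual above $k^{-1/2-o(1)}$ at all iterations.
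\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a fixed penalty, the nonexpansive description of classical ADMM loses no information about its possible residual sequences. Every firmly nonexpansive mapping occurs after doubling the dimension, and for $d\ge3$ the doubling is necessary. On a single problem, the slowest persistent decay of unanchored majorized ADMM with an averaged iteration mapping has exponent $\frac12+(1+o(1))(\log n)/n$, where $n$ bounds the rank of the preconditioner. Halpern anchoring therefore gives a polynomial improvement on suitable fixed finite-dimensional problems.

Two questions remain open. We have not determined $\gamma_n$ for individual $n$, nor the least $n$ with $\gamma_n<1$. Our results also do not cover penalties that change during the run, and such methods may be able to exploit convexity in ways that a fixed penalty cannot.

\end{document}
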